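# Rewriting Range Consistent Answers for Averages, Medians, and Other Threshold Aggregates

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a database that violates its primary keys, the range consistent answer to an aggregation query consists of the smallest and the largest value that the query takes on a repair. For self-join-free conjunctive queries, Amezian El Khalfioui and Wijsen determined when these values can be rewritten in first-order aggregate logic for operators such as MAX and non-negative SUM. They left open the operators that are not monotone or not associative. We treat all *threshold operators*, for which "the aggregate is at most $t$" is a linear inequality in the multiplicities of the aggregated numbers. For queries whose numerical variables occur neither in keys nor in joins, we give a necessary and sufficient condition for rewriting the smallest value. For a fixed operator applied to a column, it can be checked in cubic time. Under the same restriction, we thereby classify both ends of the range for AVG, the lower median and other quantiles, PRODUCT, and SUM over signed numbers.

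## 1 Introduction

A *repair* of a database that violates its primary keys keeps one fact for each key value [4]. Aggregation queries on such a database are usually answered by the range of their values over all repairs [5]. We study queries

$$g():=\mathtt{AGG}(r)\leftarrow q,$$

where $q$ is a self-join-free conjunction of atoms, $r$ is a numerical variable of $q$ or a number, and $\mathtt{AGG}$ denotes an aggregate operator $\mathcal F$.

> **Problem GLB-CQA($g$).**
> **Input:** a database instance $\mathbf{db}$.
> **Output:** $\bot$ if $q$ is false in some repair of $\mathbf{db}$, and otherwise the least value of $g$ on a repair.

LUB-CQA($g$) asks for the greatest value. Up to a sign, it is the glb problem for the *dual* operator $-\mathcal F$.

The Separation Theorem of Amezian El Khalfioui and Wijsen [2, Theorem 1.1] concerns monotone and associative operators. For these, expressibility of GLB-CQA($g$) in the aggregate logic AGGR[FOL] is decided by acyclicity of the attack graph of $q$. For AVG, PRODUCT, and SUM with negative numbers, that paper gives only particular hard queries. Classifying the queries for such operators is its first open question.

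The attack graph cannot give this classification. Consider

$$g_1():=\mathtt{AVG}(r)\leftarrow \mathit{Emp}(\underline e,d),\ \mathit{Dept}(\underline d,\text{London},r),$$

$$g_2():=\mathtt{AVG}(r)\leftarrow \mathit{Emp}(\underline e,d,r),\ \mathit{Dept}(\underline d,\text{London}).$$

Both return the average bonus of the employees in London. The bonus is set per department in $g_1$, and per employee in $g_2$. The two attack graphs are the same. Yet we will see that the glb of $g_1$ has a rewriting, whereas that of $g_2$ has none and is NP-hard.

The difference is captured by a pattern on two atoms that we call a *clash*. Section 4 defines its two kinds, *plain* and *weighted*. Section 5 defines *threshold* operators, *two-sided* operators, and *descending* queries. We say that $g$ has *private measures* if each numerical variable occurs exactly once in $q$, at a non-key position.

**Theorem 1.1 (Separation Theorem for Threshold Operators).** *Fix a threshold operator $\mathcal F$. Let $g$ be a self-join-free query with operator $\mathcal F$ and private measures. Then GLB-CQA($g$) is expressible in AGGR[FOL] if and only if all of the following hold:*

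1. *the attack graph of $q$ is acyclic;*
2. *if $\mathcal F$ is two-sided, then $g$ has no weighted clash;*
3. *if $g$ is descending, then $g$ has no plain clash.*

*For queries in which $r$ is a variable, these conditions are decidable in cubic time, and a rewriting can be effectively constructed when they hold.*

The theorem assumes neither monotonicity nor associativity, and its negative part needs no complexity assumption. Table 1 shows its consequences, together with those of Theorem 7.1.

| Operator | glb | lub | |
|---|---|---|---|
| MIN, MAX | nothing | nothing | known [2] |
| COUNT, SUM over $\mathbb Q_{\ge0}$ | nothing | no plain clash | classified in [2, 3] |
| AVG, MEDIAN, quantiles | no weighted clash | no weighted clash | new |
| SUM over $\mathbb Q$, PRODUCT over $\mathbb Q_{\ge0}$ | no clash | no clash | new |
| VAR (population variance) | no weighted clash | not treated | new |
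| COUNT-DISTINCT, SUM-DISTINCT over $\mathbb Q_{\ge0}$ | nothing | not treated | new |

*Table 1. What must be added to acyclicity of the attack graph to characterize expressibility, for queries with private measures in which $r$ is a variable.*

Section 2 reviews related work, and Section 3 fixes notation. Section 4 introduces clashes. Sections 5 and 6 present the negative and the positive half of Theorem 1.1. Section 7 treats further operators and queries without private measures, and Section 8 concludes. The proofs are in the appendices.

## 2 Related Work

Range semantics is due to Arenas et al. [5], who studied aggregates, AVG among them, over a single relation with functional dependencies. Fuxman [9] gave rewritings for a class of join queries, and Dixit and Kolaitis [8] compute ranges with SAT solvers.

Closest to this paper are two articles by Amezian El Khalfioui and Wijsen. The first [2] contains the theorem discussed above, and we use its rewriting for SUM as a subroutine. Our descending queries are modeled on its descending chains. The second [3] shows that the lub of a non-negative SUM-query is expressible exactly when the body is *$\kappa$-acyclic*, and extends the positive direction to all monotone and associative operators. Kolaitis et al. [11] characterize rewritability of the minimum over naturally ordered positive semirings.

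In these classifications, an additional embedding always moves the aggregate in the same direction. The new difficulty here is that some embeddings raise it while others lower it. We do not claim that every monotone and associative operator is a threshold operator; for the others, [2] remains the reference.

Several of our tools are borrowed. Replacing a ratio by a parametric sum is the method of fractional programming [7]. Our rewriting is a form of variable elimination [1], and its steps resemble the consensus and common-left-hand-side simplifications of Livshits et al. [14]. Encoding a bipartite graph by constants that carry one or both ends of an edge follows Koutris and Wijsen [12]. Locality of aggregate logic is due to Hella et al. [10].

## 3 Preliminaries

**Queries and repairs.** We follow the notation of [2]. Key positions are underlined, and $\mathsf{Key}(F)$ is the set of variables at key positions of the atom $F$. Numerical variables occur only in numerical columns, and there are infinitely many non-numerical constants. A *block* is a maximal set of facts with the same relation name and key value. A repair $\rho$ selects one fact from each block.

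An *embedding* is a valuation that maps every atom of $q$ to a fact. We write $X_\rho$ for the multiset of the values $\theta(r)$, where $\theta$ ranges over the embeddings in $\rho$. An operator $\mathcal F$ maps non-empty finite multisets over a domain $\mathbb D\subseteq\mathbb Q$ to $\mathbb Q$, and the values of $r$ lie in $\mathbb D$. The value of $g$ on $\rho$ is $\mathcal F(X_\rho)$. The union of $k$ copies of a multiset $X$ is written $kX$. For a function $\varphi$, we put $\varphi(X):=\sum_{x\in X}\varphi(x)$, counting multiplicities.

**Attack graph.** Let $F^+$ be the closure of $\mathsf{Key}(F)$ under the dependencies $\mathsf{Key}(H)\to\mathsf{vars}(H)$ with $H\ne F$. The atom $F$ *attacks* $G\neq F$ if there is a sequence of atoms from $F$ to $G$ in which consecutive atoms share a variable outside $F^+$.

**Theorem 3.1 ([12]).** *If the attack graph of $q$ is acyclic, then one can construct a first-order sentence stating that every repair satisfies $q$. Otherwise, two atoms attack each other, and deciding whether every repair satisfies $q$ is L-hard.*

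**Theorem 3.2 ([2, Theorem 6.1 and Section 6.2]).** *If the attack graph of $q$ is acyclic, then one can construct an AGGR[FOL] rewriting for the glb of $\mathtt{SUM}(r)\leftarrow q$ over $\mathbb Q_{\ge0}$. Here $r$ may be a constant, and $q$ may have free variables, which count as constants in the attack graph.*

## 4 Clashes

A variable is *private* if it occurs exactly once in $q$, at a non-key position. Let $V$ be the set of non-private variables, and let $V(F):=\mathsf{vars}(F)\cap V$. We view $V$ as a graph in which two variables are adjacent if they occur in a common atom.

An atom is *passive* if all its non-key positions hold private variables, and *active* otherwise. For a passive atom, the fact chosen in a block has no influence on whether the join succeeds.

The *measure scope* $W\subseteq V$ records where the aggregated value comes from:

- if $r$ is a private variable of the atom $H$, then $W:=V(H)$;
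- if $r\in V$, then $W:=\{r\}$;
- if $r$ is a constant, then $W:=\emptyset$.

A set $Z\subseteq V$ is *closed* if $\mathsf{Key}(F)\subseteq Z$ implies $V(F)\subseteq Z$ for every atom $F$. Let $Z_0$ be the least closed set. The *components of $q$* are the connected components of $V\setminus Z_0$. We write $T_r$ for the component that meets $W$, and put $T_r:=\emptyset$ if $W\subseteq Z_0$.

**Definition 4.1 (Clash).** A *clash* is a triple $(F,G,Z)$, where $F$ and $G$ are active atoms and $Z\supseteq\mathsf{Key}(F)\cap\mathsf{Key}(G)$ is closed, such that

- some path from $V(F)\cup W$ to $\mathsf{Key}(G)$ avoids $Z\cup\mathsf{Key}(F)$; and
- some path from $V(G)\cup W$ to $\mathsf{Key}(F)$ avoids $Z\cup\mathsf{Key}(G)$.

A path may consist of a single variable. The clash is *plain* if the two paths can be chosen to start in $V(F)$ and $V(G)$, respectively. It is *weighted* if $\mathsf{Key}(F)$ meets $T_r$. ◁

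Both paths avoid $Z_0$. Hence $\mathsf{Key}(F)\setminus Z_0$ and $\mathsf{Key}(G)\setminus Z_0$ lie in one component, which is $T_r$ if a path starts in $W$. So every clash is plain or weighted, and it may be both.

**Example 4.2.** In $g_2$ we have $W=\{e,d\}$. The one-variable paths $d$ and $e$ make $(\mathit{Emp},\mathit{Dept},\emptyset)$ a weighted clash. There is no plain clash, because $V(\mathit{Dept})=\mathsf{Key}(\mathit{Dept})$. In $g_1$ we have $W=\{d\}$, and there is no clash at all.

The body $R(\underline x,y),S_1(\underline y,x),S_2(\underline y,x),T(\underline z,r)$ has an acyclic attack graph and a plain clash, but no weighted clash. Thus it allows rewriting for AVG, but not for PRODUCT. ◁

## 5 Threshold Operators and Aggregate Logic

### 5.1 Threshold Operators

**Definition 5.1.** $\mathcal F$ is a *threshold operator* if for every $t\in\mathbb Q$ there are $\varphi_t:\mathbb D\to\mathbb R$, $c_t\in\mathbb R$, and $\lhd_t\in\{<,\le\}$ such that, for all non-empty $X$,

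$$\mathcal F(X)\le t\iff\varphi_t(X)\lhd_t c_t .$$

We fix such a representation. The operator is *two-sided* if some $\varphi_t$ takes both a positive and a negative value. When $t$ is understood, $\varphi_t(X)$ is the *weight* of $X$, and $X$ *passes* if $\mathcal F(X)\le t$ and *fails* otherwise. ◁

**Example 5.2.** For rational $0<p<1$, the $p$-quantile of $X$ is its $\lceil p|X|\rceil$-th smallest element. MEDIAN is the case $p=1/2$. Below, $[\cdot]$ is the 0/1 truth value, and the comparison is $\le$.

| Operator | $\varphi_t(x)$ | $c_t$ | two-sided |
|---|---|---|---|
| SUM over $\mathbb Q_{\ge 0}$ | $x$ | $t$ | no |
| COUNT | $1$ | $t$ | no |
| MAX | $[x>t]$ | $0$ | no |
| MIN | $-[x\le t]$ | $-1$ | no |
| AVG | $x-t$ | $0$ | yes |
| $p$-quantile | $p-[x\le t]$ | $0$ | yes |
| SUM over $\mathbb Q$ | $x$ | $t$ | yes |
| PRODUCT over $\mathbb Q_{>0}$, for $t>0$ | $\log x$ | $\log t$ | yes |

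If all multisets pass or all fail, we take $\varphi_t=0$. The duals of these operators are threshold operators too, with the same entries in the last column. For instance, the dual $p$-quantile is at most $t$ exactly when $\sum_{x\in X}([x<-t]-p)<0$. ◁

**Definition 5.3.** The *base multisets* of $g$ are:

- the singleton containing $r$, if $r$ is a constant;
- all singletons over $\mathbb D$, if $r$ is a variable and $T_r=\emptyset$;
- all non-empty multisets over $\mathbb D$, otherwise.

The query $g$ is *descending* if for infinitely many $k$ there is a base multiset $X$ with $\mathcal F((k+1)X)<\mathcal F(kX)$. ◁

Queries with AVG, a quantile, MIN, MAX, or one of their duals are never descending. If $r$ is a variable, then queries with signed SUM, PRODUCT, their duals, or the dual of COUNT or non-negative SUM are always descending. For a monotone operator, conditions (2) and (3) of Theorem 1.1 are void.

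### 5.2 The Logic AGGR[FOL]

As in [2, 10], AGGR[FOL] extends first-order logic with terms that apply an arbitrary aggregate operator to a definable multiset. As in [10], numerical variables range over $\mathbb Q$, and all numerical functions and predicates are available. These can be simulated in the syntax of [2] by coding, since every operator is admitted there.

GLB-CQA($g$) is *expressible* if a sentence defines the instances with answer $\bot$, and a closed term returns the answer on all other instances.

**Theorem 5.4.** *Let $g$ have a threshold operator and private measures. If one of the conditions (1)–(3) of Theorem 1.1 fails, then GLB-CQA($g$) is not expressible in AGGR[FOL].*

Appendix B shows that a clash lets us encode a bipartite graph so that the least weight of a repair determines the size of a maximum matching. This size is not a local property, whereas the logic is local.

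## 6 Queries that Allow Rewriting

**Theorem 6.1.** *Let $g$ have a threshold operator and satisfy conditions (1)–(3) of Theorem 1.1. If $g$ has private measures or its operator is two-sided, then GLB-CQA($g$) is expressible in AGGR[FOL].*

### 6.1 Main Ideas for Proving Theorem 6.1

Consider $g_1$ on an instance in which every repair satisfies the body. Some repair has an average of at most $t$ exactly when

$$\Phi(t):=\min_\rho\sum_{x\in X_\rho}(x-t)\le0 .$$

Let $\mu_t(d)$ be the minimum of $[c=\text{London}]\cdot(r-t)$ over the facts $\mathit{Dept}(\underline d,c,r)$, or $0$ if there are none. The fact chosen for $d$ is counted once for each employee of $d$. That number depends on other choices, but it is never negative. So the same fact is optimal in every context, and

$$\Phi(t)=\sum_e\ \min\{\mu_t(d)\mid \mathit{Emp}(\underline e,d)\in\mathbf{db}\}.$$

The glb is the unique root of $\Phi$.

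This argument fails for $g_2$. Employees with a bonus below $t$ favor placing their department in London, while those with a larger bonus favor the opposite. The best choice for $d$ now depends on who works there. The next lemma shows that, without clashes, choices can always be eliminated in an order that avoids such a dependency.

### 6.2 The Elimination Lemma

For a valuation of $V(F)$, let $[F]_\rho$ be $1$ if $\rho$ contains a matching $F$-fact, and $0$ otherwise. The private variables of $F$ may take any values. We define $[F]_{\mathbf{db}}$ likewise.

**Definition 6.2 (System).** A *system* $S$ consists of

- a set $U$ of variables;
- some active atoms of $q$, called *choice atoms*;
- finitely many non-negative terms $f$, called *factors*; and
- one term $\sigma$ of arbitrary sign.

Each term has a *scope*, which is a subset of $U$ containing the term's free variables in $U$. The scope of $\sigma$ is denoted $W$. Variables outside $U$ are parameters. The value of $S$ on a repair $\rho$ is

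$$S(\rho):=\sum_{U}\ \sigma\cdot\prod_f f\cdot\prod_{F\text{ choice atom}}[F]_\rho .$$

The sum ranges over the valuations of $U$ in the active domain of $\mathbf{db}$, and all terms are evaluated on $\mathbf{db}$. We write $\min S$ for the minimum over all repairs.

Within $S$, the sets $\mathsf{Key}(F)$ and $V(F)$ are understood to be intersected with $U$. Two variables are adjacent if they lie in a common choice atom or scope. Closed sets and clashes are defined as in Section 4, using the choice atoms. ◁

**Lemma 6.3 (Elimination Lemma).** *If $S$ has no clash, then one can construct a term, with the parameters as free variables, that equals $\min S$. It is built from the terms of $S$ using first-order logic, SUM, MIN, and ordinary arithmetic.*

For AVG, quantiles, and signed SUM, the weights in Example 5.2 are rational and can be used directly. The resulting test for "glb $\le t$" needs no aggregate operators other than SUM and MIN, and it runs in polynomial time. The glb has polynomial bit size, so binary search finds it in polynomial time.

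## 7 Relaxing the Hypotheses

### 7.1 Further Operators

**Theorem 7.1.** *Let $g$ have private measures, let $r$ be a variable, and let $\mathbb D=\mathbb Q_{\ge0}$.*

- *(a) For PRODUCT, the glb is expressible if and only if the attack graph is acyclic and there is no clash. The same holds for the lub.*
- *(b) For VAR, the glb is expressible if and only if the attack graph is acyclic and there is no weighted clash.*
- *(c) For COUNT-DISTINCT and SUM-DISTINCT, the glb is expressible if and only if the attack graph is acyclic.*

The rewriting in (c) ranges over codes of sets of numbers and is not efficient. This is to be expected, because the glb of COUNT-DISTINCT is NP-hard already for one atom [5]. Consequently, NP-hardness alone does not imply inexpressibility when all operators are admitted. This is why we prove Theorem 5.4 by locality.

### 7.2 Numerical Keys and Joins

The hypothesis of private measures cannot simply be removed from Theorem 5.4.

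**Example 7.2.** The query $\mathtt{SUM}(r)\leftarrow R(\underline x,r),S(\underline r,x)$ has a cyclic attack graph. For each $x$, suitable operators code the sets $\{r\mid R(x,r)\}$ and $\{r\mid S(r,x)\}$ into one number. The multiset of these codes determines the instance up to renaming the $x$-values. One more operator can decode it and return the glb. So [2, Theorem 5.5], which derives inexpressibility from a cyclic attack graph, also needs a proviso on numerical joins. ◁

For the principal two-sided operators, our conditions still separate rewritable queries from computationally hard ones.

**Theorem 7.3.** *Let $g$ be any self-join-free query that applies AVG, MEDIAN, SUM over $\mathbb Q$, or PRODUCT over $\mathbb Q_{>0}$ to a variable.*

- *If (1)–(3) hold, then GLB-CQA($g$) is expressible.*
- *If (1) fails, then GLB-CQA($g$) is L-hard.*
- *If (2) or (3) fails, then comparing the glb with a given number is NL-hard under logspace reductions. It is NP-hard if, in addition, $g$ has no plain clash.*

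In particular, GLB-CQA($g_2$) is NP-hard.

## 8 Summary and Open Questions

For self-join-free queries with private measures, we characterized glb rewritability for every threshold operator. Together with Theorem 7.1, this answers the first open question of [2] for every operator named in that paper, on such queries that aggregate a column.

Two questions remain. One is to classify arbitrary operators. The other is to locate the boundary of polynomial time for AVG. Theorem 7.3 shows NP-hardness when there is a weighted clash and no plain clash, but plain clashes lead to matching problems, which may be tractable.

## A Helping Lemmas

We need the locality theorem of [10] for instances that contain numbers. Fix a set $C$ of constants that includes all numbers. The other constants in an instance are its *nodes*. We view the instance as a structure on its nodes, with one relation for each way of filling some positions of a relation name with elements of $C$.

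For tuples of nodes, write $(\mathbf{db},\vec a)\equiv_d(\mathbf{db}',\vec b)$ if the two instances have the same node-free facts, and there is a bijection $h$ between their nodes such that $\vec a u$ and $\vec b\,h(u)$ have isomorphic radius-$d$ neighborhoods for every node $u$.

**Lemma A.1.** *For every sentence or closed term $\xi$ of AGGR[FOL], there is $d$ such that the following holds for every $C$ containing the constants of $\xi$. If $\mathbf{db}\equiv_d\mathbf{db}'$, then $\xi$ has the same value on both instances.*

*Proof.* After renaming, both instances have the same nodes. We use a standard fact, valid for every relational vocabulary [13, Chapter 4]: if $(\mathbf{db},\vec a)\equiv_{3d+1}(\mathbf{db}',\vec b)$, then some bijection $h$ satisfies $(\mathbf{db},\vec au)\equiv_d(\mathbf{db}',\vec b\,h(u))$ for all $u$.

Call two assignments *$d$-similar* if they send the same variables to nodes, the resulting tuples are related by $\equiv_d$, and they agree on all other variables. We show by induction that every formula or term has the same value under $d$-similar assignments, for some $d$ depending only on that formula or term.

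This is immediate for atomic formulas, connectives, and numerical functions and predicates. For a bound variable, extend the bijection $h$ by the identity on non-nodes. Doing so for each variable bound by a quantifier or an aggregation gives a bijection between tuples that preserves both the truth of the body and the aggregated value. Hence the truth values, or the aggregated multisets, coincide. ∎

**Twin graphs.** Take four disjoint paths with distinguished endpoints $a_1,b_1,a_2,b_2$. The paths at $a_1$ and $b_1$ have $2\ell$ vertices, and the other two have $2\ell+1$ vertices. Adding the edges $a_1b_1,a_2b_2$ gives $\Gamma_\ell$. Adding $a_1b_2,a_2b_1$ instead gives $\Gamma'_\ell$.

The two graphs have the same bipartition and the same number of edges. Let $\nu$ denote the size of a maximum matching, and $\tau$ that of a minimum vertex cover. Then

$$\nu(\Gamma_\ell)=\tau(\Gamma_\ell)=4\ell+1,\qquad \nu(\Gamma'_\ell)=\tau(\Gamma'_\ell)=4\ell .$$

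Attaching a 4-cycle to the far end of each of the paths at $a_1$ and $b_1$ gives graphs $\Delta_\ell$ and $\Delta'_\ell$. One component of $\Delta_\ell$ is a tree, and no component of $\Delta'_\ell$ is a tree.

An encoding of bipartite graphs into instances is *local* if each vertex and each edge contributes facts by a fixed pattern, using nodes indexed by that vertex, or by that edge and its ends. The pattern may distinguish the two sides.

**Lemma A.2.** *Fix a local encoding and $d$. For large $\ell$, the encodings of $\Gamma_\ell$ and $\Gamma'_\ell$ are related by $\equiv_d$, and so are those of $\Delta_\ell$ and $\Delta'_\ell$. This remains true for $n$ disjoint copies of each graph, and after adding the same node-free facts to both instances.*

*Proof.* Map each edge $a_ib_i$ to the new edge at $a_i$, and map all vertices and all other edges to themselves. A neighborhood of fixed radius that contains an exchanged edge is, in both graphs, a path of the same length with alternating sides. All other neighborhoods are unchanged. The induced bijection between nodes therefore preserves neighborhoods. The last sentence of the lemma is immediate. ∎

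## B Proof of Theorem 5.4

### B.1 Encoding a Network

A *network* is a bipartite graph with sides $A,B$ and no isolated vertices, in which each edge $e$ has a label $\lambda(e)\in\mathbb D$. Given $V_A,V_B\subseteq V$, define a valuation $\theta_e$ for each edge $e=ab$:

- a variable $x\in V$ is mapped to the constant $\langle x,a,b\rangle$, where $a$ is omitted if $x\notin V_A$, and $b$ is omitted if $x\notin V_B$;
- a private $r$ is mapped to $\lambda(e)$, and every other private variable to $0$.

We require that $\lambda(e)$ depend only on the restriction of $\theta_e$ to $W$. If $r$ is a constant, all labels equal $r$. The network is encoded by the instance $\bigcup_e\theta_e(q)$. The constants that mention a vertex are the nodes, and all other constants go into $C$.

The *type* of a set of variables contains $A$ if the set meets $V_A$, and $B$ if it meets $V_B$. The fact $\theta_e(H)$ determines, and is determined by, the ends of $e$ that are named in the type of $V(H)$. The same holds for its key value and the type of $\mathsf{Key}(H)$.

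### B.2 Condition (1) Fails

By Theorem 3.1, two atoms $F$ and $G$ attack each other. Put $V_A:=V\setminus G^+$ and $V_B:=V\setminus F^+$, and use one label for all edges.

For any other atom $H$, the sets $\mathsf{Key}(H)$ and $V(H)$ have the same type, because $F^+$ and $G^+$ are closed under the dependency of $H$. So the relation of $H$ is consistent.

The key of $F$ misses $V_B$. It meets $V_A$, since otherwise $\mathsf{vars}(F)\subseteq G^+$ and $G$ could not attack $F$. Moreover, $V(F)$ meets $V_B$, because $F$ attacks $G$. Hence the $F$-blocks correspond to the vertices of $A$, and their facts to the incident edges. The same holds for $G$ and $B$. A repair thus lets each vertex pick an incident edge.

If both ends of $e$ pick $e$, then $\theta_e$ is an embedding in the repair. Conversely, take any embedding. Along the attack from $F$ to $G$, consecutive atoms share a variable of $V_B$. So the $F$-fact and the $G$-fact come from edges with the same end in $B$. By symmetry, these edges also have the same end in $A$. Hence some edge is picked twice.

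In a tree, some edge must be picked twice, as there are more vertices than edges. In a connected graph with a cycle, this can be avoided by orienting the cycle and letting all other vertices point toward it. So the answer is $\bot$ for $\Delta'_\ell$ but not for $\Delta_\ell$. By Lemmas A.1 and A.2, no sentence defines the answer $\bot$. This argument does not depend on the operator.

### B.3 The Instances of a Clash

Let $(F,G,Z)$ be a clash. The sets $\mathsf{Key}(F)\setminus Z$ and $\mathsf{Key}(G)\setminus Z$ are disjoint non-empty cliques. Define:

- $V_A$ as the connected component of $V\setminus(Z\cup\mathsf{Key}(G))$ that contains $\mathsf{Key}(F)\setminus Z$;
- $V_B$ as the connected component of $V\setminus(Z\cup\mathsf{Key}(F))$ that contains $\mathsf{Key}(G)\setminus Z$.

Then $\mathsf{Key}(F)$ has type $\{A\}$, and $\mathsf{Key}(G)$ has type $\{B\}$. By Definition 4.1,

$$V_B\text{ meets }V(F)\cup W,\qquad V_A\text{ meets }V(G)\cup W.\tag{$*$}$$

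It follows that some atom meets both $V_A$ and $V_B$, namely $F$, $G$, or an atom containing $W$. So $V_A\cup V_B$ lies in a single component $T$ of $q$. The clash is weighted exactly when $T=T_r$.

**Claim 1.** *The embeddings in the encoded network are exactly the valuations $\theta_e$.*

*Proof.* In any embedding, adjacent variables of $V_A$ take their values from one fact, and so mention the same vertex of $A$. As $V_A$ is connected, all its variables mention one vertex $a$. Likewise, all variables of $V_B$ mention one vertex $b$. An atom meeting both sets shows that $ab$ is an edge. The embedding agrees with $\theta_{ab}$ on $V$, and therefore also on the private variables. ∎

**Claim 2.** *If $\mathsf{Key}(H)$ has empty type, then so does $V(H)$.*

*Proof.* Suppose that $V(H)$ meets $V_A$; the other case is symmetric. Every key variable of $H$ is adjacent to $V_A$ without belonging to it, so it lies in $Z\cup\mathsf{Key}(G)$. It is not in $\mathsf{Key}(G)\setminus Z\subseteq V_B$. Hence $\mathsf{Key}(H)\subseteq Z$. As $Z$ is closed, $V(H)\subseteq Z$, a contradiction. ∎

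Say that side $A$ *chooses* if some atom has a key of type $\{A\}$ and variables of type $\{A,B\}$. Define this symmetrically for $B$. By Claim 2, every block with more than one fact belongs to a vertex on a choosing side, and it has one fact for each edge at that vertex.

An edge $e$ *survives* in a repair if $\theta_e$ is an embedding in that repair. If both sides choose, then the surviving edges form a matching, and every matching is contained in the surviving set of some repair. Both sides choose if the clash is plain.

**Switches.** Suppose that $A$ does not choose. Then $V(F)$ has type $\{A\}$. By $(*)$, $W$ meets $V_B$, so labels may depend on the end in $B$.

As $F$ is active, one of its non-key positions holds a constant or a non-private variable. For each $a\in A$, add a copy of the $F$-fact of $a$ in which this position is overwritten by a new constant, or by a new number if the column is numerical. No embedding uses the added fact: the new value differs from the constant in $F$, or it does not appear at the other occurrence of the variable.

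A repair now switches $a$ *on* or *off*, and no edge at $a$ survives when $a$ is off. If $B$ does not choose, we treat it in the same way, using $G$ and a different new constant.

**Padding.** To *add a copy* of a component $T'$ of $q$, map its variables to fresh constants of $C$, map each $x\in Z_0$ to $\langle x\rangle$, and add the images of the atoms that meet $T'$. Private variables are mapped to $0$, except that $r$ may receive any value of $\mathbb D$ when $T'=T_r$.

Each of these atoms has a key variable in $T'$, because $Z_0$ is closed. So the new facts form singleton blocks. As $T'$ is connected, they give exactly one further embedding of these atoms, which is present in every repair. The values on $Z_0$ are fixed, so the embeddings of $q$ are the free combinations of the embeddings of its components.

### B.4 Condition (2) Fails

Here $T=T_r$. Choose $t$ and $x^-,x^+\in\mathbb D$ with $\varphi_t(x^-)=-\alpha<0$ and $\varphi_t(x^+)=\beta>0$. Choose an integer $m$ with $m\alpha\ge\beta$ and $m\beta\ge\alpha$. From a graph $\Gamma=(N,E)$, we build a network and compute $w(\Gamma):=\min_\rho\varphi_t(X_\rho)$.

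**Case that both sides choose.** Assume that $\Gamma$ is bipartite without isolated vertices. Use $\Gamma$ itself, with all labels $x^-$. Then

$$w(\Gamma)=-\alpha\,\nu(\Gamma).$$

**Case that exactly one side chooses, say $B$.** Let $A:=N$. For each $u\in N$, the side $B$ has a vertex adjacent only to $u$, and this edge has label $x^+$. For each $uv\in E$, it has $m$ vertices adjacent to both $u$ and $v$, and these edges have label $x^-$.

Let $S\subseteq N$ be the set of vertices that are on. Exactly $|S|$ edges with label $x^+$ survive. Each vertex made for $uv$ has at most one surviving edge, and it can have one exactly when $S$ meets $\{u,v\}$. So the least weight for $S$ is $\beta|S|$ minus $m\alpha$ times the number of edges covered by $S$. Adding an end of an uncovered edge to $S$ does not increase this quantity. Therefore

$$w(\Gamma)=\beta\,\tau(\Gamma)-m\alpha|E|.$$

**Case that neither side chooses.** By $(*)$, $W$ has type $\{A,B\}$, so all labelings are allowed. Let $A$ and $B$ be copies of $N\times\{1,\dots,m\}$. Join the two copies of each $(u,i)$ by an edge with label $x^-$. For every ordered pair $(u,v)$ of adjacent vertices and all $i,j$, join $(u,i)\in A$ to $(v,j)\in B$ by an edge with label $x^+$.

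An edge survives exactly when both its ends are on. If only one copy of $(u,i)$ is on, switching it off removes only edges of positive weight. So assume that both copies are always in the same state, and let $s_u$ count the indices $i$ for which they are on. The weight is

$$-\alpha\sum_{u\in N}s_u+2\beta\sum_{uv\in E}s_us_v .$$

This expression is affine in each $s_u$, so it has a minimum with all $s_u\in\{0,m\}$. If $s_u=s_v=m$ for an edge $uv$, then setting $s_u:=0$ changes the weight by at most $m\alpha-2m^2\beta<0$. Hence the vertices with $s_u=m$ form an independent set, and

$$w(\Gamma)=m\alpha\,(\tau(\Gamma)-|N|).$$

**Conclusion.** All three encodings are local, and in each case $w(\Gamma_\ell)\ne w(\Gamma'_\ell)$. Take enough disjoint copies of each twin that the two least weights $w<w'$ differ by more than $\alpha$.

The open interval $(c_t-w',\,c_t-w)$ then contains a number $j\beta-i\alpha$ with $j\ge1$ and $i\ge0$. Indeed, one can step beyond the interval in steps of $\beta$ and return in steps of $\alpha$. Add to both instances $j$ copies of $T_r$ with value $x^+$, and $i$ copies with value $x^-$.

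Neither answer is now $\bot$. One glb is at most $t$, and the other exceeds $t$. By Lemmas A.1 and A.2, no term computes the glb.

### B.5 Condition (3) Fails

Take a plain clash. By B.4, we may assume that condition (2) holds. Given $\ell$, choose $k>4\ell$ and a base multiset $X$ with $t:=\mathcal F((k+1)X)<\mathcal F(kX)$. Then $\varphi_t(X)<0$, and $jX$ passes exactly when $j>k$.

Suppose first that $T=T_r$. Then $\mathcal F$ is not two-sided, so $\varphi_t\le0$. Choose $x\in X$ with $\varphi_t(x)<0$. Since $\varphi_t(x)\ge\varphi_t(X)$, the multiset of $k$ copies of $x$ fails, while sufficiently many copies pass. After increasing $k$ if necessary, we may therefore assume that $X$ is the singleton containing $x$. We use $x$ for all labels and for all added copies of $T$.

Suppose next that $T\ne T_r$. We use one element of $X$ for all labels, and add one copy of $T_r$ for each remaining element. If $T_r=\emptyset$, there are no remaining elements.

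In both cases, encode $\Gamma_\ell$ and $\Gamma'_\ell$, and add $k-4\ell$ copies of $T$. Every repair yields $jX$ for some $j\ge1$. As both sides choose, the largest such $j$ is $k-4\ell+\nu$. This equals $k+1$ for $\Gamma_\ell$, and $k$ for $\Gamma'_\ell$. So the glb is at most $t$ on the first instance only. Lemmas A.1 and A.2 complete the proof. ∎

## C Proof of Lemma 6.3

We use induction on $|U|$ plus the number of choice atoms. Without choice atoms, the defining sum is already the required term.

**Case that some choice atom $F$ has an empty key in $S$.** The parameters determine the relevant block of $F$. Obtain $S'$ by deleting $F$ and turning $V(F)$ into parameters. A clash $(G,H,Z)$ of $S'$ would give the clash $(G,H,Z\cup V(F))$ of $S$. So the induction hypothesis applies to $S'$.

Each fact of the block matches at most one valuation of $V(F)$. The choice of this fact is independent of the other choice atoms, since $q$ is self-join-free. Hence $\min S$ is the least of the following numbers:

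- the values of $\min S'$ at the valuations of $V(F)$ with $[F]_{\mathbf{db}}=1$;
- the number $0$, if the block is absent or contains a fact that matches no valuation of $V(F)$.

This minimum is a term of the required form.

**Case that all keys are non-empty.** For a choice atom $F$, let $\mathrm{Reg}(F)$ be the set of variables reachable from $V(F)\cup W$ by paths that avoid $\mathsf{Key}(F)$. Among the choice atoms with an inclusion-minimal key, choose $F$ with $|\mathrm{Reg}(F)|$ least. Put $K:=\mathsf{Key}(F)$ and $I:=\mathrm{Reg}(F)$. Every choice atom or scope that meets $I$ is contained in $K\cup I$, and so are $V(F)$ and $W$.

**Claim 3.** *The key of every choice atom that meets $I$ contains $K$.*

*Proof.* Suppose that $H$ meets $I$ and $K\not\subseteq\mathsf{Key}(H)$. Choose a choice atom $G$ with an inclusion-minimal key contained in $\mathsf{Key}(H)$. The set $Z:=K\cap\mathsf{Key}(G)$ is a proper subset of $K$. By the minimality of $K$, it contains no key. Thus $Z$ is closed, and $\mathsf{Key}(G)\not\subseteq K$. Since $\mathsf{Key}(G)\subseteq K\cup I$, the key of $G$ meets $I$.

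As $(F,G,Z)$ is not a clash, $\mathrm{Reg}(G)$ is disjoint from $K$. Every path witnessing membership in $\mathrm{Reg}(G)$ therefore avoids $K$. It starts in $W\setminus K$ or in $V(G)\setminus K$, and both sets lie in $I$. Hence $\mathrm{Reg}(G)\subseteq I$. The inclusion is strict, because $\mathsf{Key}(G)$ meets $I$ but not $\mathrm{Reg}(G)$. This contradicts the choice of $F$. ∎

*The inner system.* Let $S_{\rm in}$ sum over $I$, with $K$ as additional parameters. It contains $F$, the term $\sigma$, and all choice atoms and factors that meet $I$. If $Z$ is closed in $S_{\rm in}$, then $Z\cup(U\setminus I)$ is closed in $S$. So a clash of $S_{\rm in}$ would give one of $S$. As $K\neq\emptyset$, the induction hypothesis gives a term $\mu=\min S_{\rm in}$ with scope $K$.

*The sign of $\mu$.* Let $J\subseteq I$ be the set of variables reachable from $W$ by paths that avoid $K$. Let $W'$ consist of the variables of $K$ that lie in $W$ or are adjacent to $J$. We construct a term $s$ with scope $W'$ such that $\mu=s\cdot|\mu|$.

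- If $J$ meets a choice atom, then $W'=K$ by Claim 3. Take $s:=\operatorname{sgn}\mu$.
- Otherwise, let $\sigma'$ be the sum, over the valuations of $J$, of $\sigma$ times the factors that meet $J$. This term has scope $W'$ and does not depend on the repair. On every repair, the value of $S_{\rm in}$ is $\sigma'$ times a non-negative number. Take $s:=\operatorname{sgn}\sigma'$.

*The outer system.* Let $S_{\rm out}$ sum over $U\setminus I$. It contains the remaining choice atoms and factors, the new factor $|\mu|$ with scope $K$, and the signed term $s$ with scope $W'$.

We show that $\min S=\min S_{\rm out}$. The value $S(\rho)$ is a sum of values of $S_{\rm in}$ at valuations of $K$. The coefficients are non-negative and do not depend on the choices made for the inner atoms. By Claim 3, distinct valuations of $K$ involve disjoint sets of blocks of the inner atoms. So a single repair of the inner relations attains $\mu$ at all valuations of $K$ at once. This proves the equality.

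It remains to show that $S_{\rm out}$ has no clash. Its graph is a subgraph of that of $S$, since the new scopes lie in the clique $K$. Suppose that $(G,H,Z)$ is a clash of $S_{\rm out}$.

- If $K\subseteq Z$, then $Z\cup I$ is closed in $S$. Neither path starts in $W'\subseteq Z$. So $(G,H,Z\cup I)$ is a clash of $S$.
- If $K\not\subseteq Z$, then $Z$ is closed in $S$, because the key of every inner atom contains $K$. A path that starts in $W'\setminus W$ can be prefixed by a path from $W$ through $J$. The set $J$ is disjoint from $Z$, $\mathsf{Key}(G)$, and $\mathsf{Key}(H)$. So $(G,H,Z)$ is a clash of $S$.

Both cases contradict the hypothesis. Since $S_{\rm out}$ has fewer choice atoms than $S$, the induction hypothesis gives the required term. ∎

## D Proof of Theorem 6.1

By Theorem 3.1, the answer $\bot$ is first-order definable. Assume from now on that every repair satisfies $q$.

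### D.1 Reduction to a Linear Test

Let $M$ be the number of embeddings in $\mathbf{db}$, and let $D$ be the set of their $r$-values. Call a multiset *small* if it is non-empty, has at most $M$ elements, and takes them from $D$. Every $X_\rho$ is small.

For each triple $(t,D,M)$, there are $\omega:D\to\mathbb Q$ and $c\in\mathbb Q$ such that $\omega(x)$ has the same sign as $\varphi_t(x)$, and

$$\mathcal F(X)\le t\iff\omega(X)\le c\qquad\text{for all small }X.$$

Indeed, these requirements form a finite system of strict and non-strict linear inequalities with integer coefficients. It has the real solution $(\varphi_t,c_t)$, with $c_t$ slightly lowered if $\lhd_t$ is strict. So it has a rational solution. Fix one, and let $\omega$ be $0$ outside $D$.

An aggregate operator can code $D$ as a number. Hence $\omega(x)$ and $c$ are terms with parameter $t$, and the finite set $\{\mathcal F(X)\mid X\text{ small}\}$ is definable. The glb is the least $t$ in this set for which

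$$\min_\rho\ \omega(X_\rho)\le c.\tag{$**$}$$

It therefore suffices to express $(**)$.

Let $S_g$ be the system with $U:=V$ whose choice atoms are the active atoms. Its factors are the terms $[F]_{\mathbf{db}}$ for passive $F$, with scope $V(F)$. Its term $\sigma$ has scope $W$. If $r$ is a private variable of $H$, then $\sigma$ is the least $\omega$-weight of an $r$-value among the $H$-facts that match the valuation of $W$, or $0$ if there are none. Otherwise, $\sigma:=\omega(r)$. The clashes of $S_g$ are those of $g$.

We have $\min S_g=\min_\rho\omega(X_\rho)$. To see this, note that the embeddings in $\rho$ correspond bijectively to the valuations of $V$ with $[F]_\rho=1$ for all $F$. For passive $F$, we have $[F]_\rho=[F]_{\mathbf{db}}$. Finally, replacing a chosen $H$-fact by a lightest fact that matches the same valuation of $W$ changes none of the values $[F]_\rho$.

If $g$ is not descending, fix $k_0\ge1$ such that $\mathcal F(k_0X)\le\mathcal F(kX)$ for all $k\ge k_0$ and all base multisets $X$.

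### D.2 Two-Sided Operators

This part does not use private measures.

**Case that $g$ is descending.** By (2) and (3), $g$ has no clash. Lemma 6.3, applied to $S_g$, expresses $(**)$.

**Case that $g$ is not descending.** Split $q$ into the atoms $q_0$ with $V(F)\subseteq Z_0$, the atoms $q_r$ that meet $T_r$, and the remaining atoms $q'$. Call a valuation $z$ of $Z_0$ *feasible* if every atom of $q_0$ has a fact in $\mathbf{db}$ that matches $z$.

In each repair, exactly one $z$ matches all atoms of $q_0$. There is one because $q$ holds. It is unique because the variables on which two such valuations agree form a closed set. Conversely, every feasible $z$ arises in this way, together with arbitrary repairs of the relations of $q_r$ and $q'$.

For a repair with valuation $z$, we have $X_\rho=nY$. Here $n\ge1$ is the number of embeddings of $z(q')$, and $Y$ is the multiset of $r$-values of the embeddings of $z(q_0\cup q_r)$. The multiset $Y$ is a base multiset. For fixed $z$, the quantities $n$ and $Y$ vary independently, as they depend on disjoint relations. We need three terms with free variables $Z_0$.

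- *The least value $s(z)$ of $\omega(Y)$.* Restrict $S_g$ to $U:=T_r$, keeping $\sigma$ and the atoms of $q_r$. A clash $(F,G,Z)$ of this system would give the weighted clash $(F,G,Z\cup(V\setminus T_r))$ of $g$. So Lemma 6.3 applies.
- *The least value $n^-(z)$ of $n$.* This is given by Theorem 3.2 for $\mathtt{SUM}(1)\leftarrow z(q')$, and it is $1$ if $q'$ is empty. To verify acyclicity, take $F\in q'$. The set $F^+$ computed in $z(q')$, together with all variables not occurring in $z(q')$, contains $\mathsf{Key}(F)$ and is closed under the dependencies of $q\setminus\{F\}$. It therefore contains the set $F^+$ computed in $q$. So every attack in $z(q')$ is an attack in $q$.
- *The number $n^+(z):=\min(k_0,n_{\max})$*, where $n_{\max}$ is the greatest value of $n$. It is first-order definable, because $n_{\max}\ge j$ holds exactly when some $j$ distinct embeddings of $z(q')$ use a consistent set of facts.

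We claim that $(**)$ holds exactly when some feasible $z$ satisfies

$$\bigl(s(z)\ge0\ \wedge\ n^-(z)\,s(z)\le c\bigr)\ \vee\ \bigl(s(z)<0\ \wedge\ n^+(z)\,s(z)\le c\bigr).$$

With $n_{\max}$ in place of $n^+(z)$, this is clear. So let $s(z)<0$ and $n_{\max}>k_0$, and let $Y$ attain $s(z)$. Both $n_{\max}Y$ and $k_0Y$ are small. If $n_{\max}Y$ passes, then $k_0Y$ passes, by the choice of $k_0$. The converse holds because $s(z)<0$. This proves the claim.

### D.3 Operators that Are Not Two-Sided

For each $t$, either $\varphi_t\ge0$ or $\varphi_t\le0$. Which alternative holds is a numerical predicate of $t$, so we can treat them separately.

**Case that $\varphi_t\ge0$.** Apply Theorem 3.2 to the definable instance in which every value $x$ in the column of $r$ is replaced by $\omega(x)$. As $r$ is private, this yields $\min_\rho\omega(X_\rho)$. If $r$ is a constant, multiply the glb of $\mathtt{SUM}(1)\leftarrow q$ by $\omega(r)$.

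**Case that $\varphi_t\le0$ and $g$ is descending.** In $S_g$, make $-\sigma$ a factor, and take as signed term the constant $-1$ with empty scope. The value of the system is unchanged, and its clashes are the plain clashes of $g$. By (3), Lemma 6.3 applies.

**Case that $\varphi_t\le0$ and $g$ is not descending.** Suppose that $X_\rho$ passes, and let $Y$ consist of its $\min(k_0,|X_\rho|)$ elements of least $\varphi_t$-weight. We show that $Y$ passes. This is clear if all other elements have weight $0$. Otherwise $|Y|=k_0$, and the heaviest element $x$ of $Y$ has negative weight. Sufficiently many copies of $x$ pass, so $k_0$ copies pass, by the choice of $k_0$. Since $\varphi_t(Y)\le k_0\varphi_t(x)$, the multiset $Y$ passes too.

Conversely, every extension of a passing multiset passes, and every consistent set of facts extends to a repair. So $(**)$ holds exactly when some non-empty set of at most $k_0$ embeddings uses a consistent set of facts and has $\omega$-weight at most $c$. This condition is expressible. ∎

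## E Proof of Theorem 1.1

The equivalence follows from Theorems 5.4 and 6.1.

For a fixed operator and a variable $r$, whether $g$ is descending depends only on whether $T_r=\emptyset$. Acyclicity of the attack graph can be tested in quadratic time [2, Appendix I]. To find clashes, it suffices to try, for each pair $F,G$, the least closed set containing $\mathsf{Key}(F)\cap\mathsf{Key}(G)$, since shrinking $Z$ preserves the paths. Each pair requires one closure computation and a constant number of searches in the incidence graph of $q$. These take linear time, so the total time is cubic.

The construction in Appendices C and D is effective. The auxiliary symbols it uses, and the at most two values of $k_0$, depend only on the operator. ∎

## F Proof of Theorem 7.1

A cyclic attack graph excludes a rewriting by B.2. Assume that the attack graph is acyclic.

(a) If there is a clash, then Theorem 5.4 excludes a rewriting already for positive values of $r$. Suppose that there is none. All multisets containing $0$ have the same product. So the linear test of D.1 extends to them if we give $0$ a weight of sufficiently large absolute value, negative if these multisets pass and positive otherwise. Lemma 6.3, applied to $S_g$, expresses this test. The same argument applies to the dual operator.

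(b) The variance of $X$ is the minimum over $u$ of the average of $(x-u)^2$, and this minimum is attained at $u=\mathtt{AVG}(X)$. Suppose that there is no weighted clash. Apply the rewriting for AVG to the instance in which each $r$-value $x$ is replaced by $(x-u)^2$. Then minimize over the averages $u$ of small multisets, which form a finite definable set.

If there is a weighted clash, take the two instances of B.4 for AVG, with $t=1/4$, $x^-=0$, and $x^+=1$. Pad both equally with groups of four values $0,0,0,1$, each group having weight zero, until the fraction $p$ of ones is below $3/4$ in every repair. The variance $p(1-p)$ is then at most $3/16$ exactly when $p\le1/4$. So the glb of the variance distinguishes the two instances, and Lemmas A.1 and A.2 apply.

(c) The glb is the least cardinality, respectively the least sum, of a set $D'\subseteq D$ such that some repair has no $r$-value outside $D'$. This property of $D'$ says that $\min_\rho\omega(X_\rho)=0$ for $\omega(x):=[x\notin D']$. It is expressible by the first case of D.3, with a numerical code of $D'$ as a parameter. ∎

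## G Proof of Theorem 7.3

The first item follows from Theorem 6.1, and the second from Theorem 3.1.

For the third item, use the constructions of Appendix B, at first ignoring that some variables of $V$ are numerical. If $r\in V$, then $W=\{r\}$, so each label is a function of the constant assigned to $r$. For now, we aggregate the labels.

Suppose that (2) fails. Choose $(t,x^-,x^+)$ as $(2,1,3)$ for AVG and MEDIAN, as $(0,-1,1)$ for SUM, and as $(1,\tfrac12,2)$ for PRODUCT. Then $\alpha=\beta$ and $c_t=0$, and we can take $m=1$. Given $\Gamma$ and $k$, the formulas of B.4 show how to pad so that the glb is at most $t$ exactly when

- $\nu(\Gamma)\ge k$, if both sides choose; or
- $\tau(\Gamma)\le k$, otherwise.

The first problem is NL-hard on bipartite graphs [6]. The second is NP-hard on arbitrary graphs, which the last two encodings of B.4 allow.

We now replace the constants in numerical columns by numbers. Let $M$ be the number of embeddings. A repair whose value exceeds $t$ has value at least $t+1/M$. If $r\in V$, replace the constants assigned to $r$ by pairwise distinct numbers, each lying between its label and its label plus $1/(8M^2)$. Replace all other non-numerical constants in numerical columns by distinct unused positive numbers.

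This preserves blocks and embeddings, and it decreases the value of no repair. A value that was at most $t$ is now at most $t+1/(2M)$. For PRODUCT, this follows from $(1+1/(4M^2))^M\le1+1/(2M)$. Comparing the glb with $t+1/(2M)$ therefore gives a logspace reduction.

Suppose that (2) holds and (3) fails. Then the operator is SUM or PRODUCT, and there is a plain clash with $T\ne T_r$. Encode a bipartite graph $\Gamma$, give $r$ the single value $x^-$, add one copy of $T$, and replace the other constants in numerical columns as above. The glb is $-(\nu(\Gamma)+1)$ for SUM, and $2^{-(\nu(\Gamma)+1)}$ for PRODUCT. This again gives NL-hardness.

Finally, suppose that both sides choose, as witnessed by atoms $H$ and $H'$ whose keys have types $\{A\}$ and $\{B\}$. Both atoms are active. The set $Z^*:=V\setminus(V_A\cup V_B)$ is closed by Claim 2, and it contains $\mathsf{Key}(H)\cap\mathsf{Key}(H')$. There is a path inside $V_B$ from $V(H)$ to $\mathsf{Key}(H')$, and a path inside $V_A$ from $V(H')$ to $\mathsf{Key}(H)$. Hence $(H,H',Z^*)$ is a plain clash. So if $g$ has no plain clash, the reduction above is from vertex cover, and the problem is NP-hard. ∎
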